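\documentclass{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Counting the Vertices of a Hypercube Slice\\ by Finding the First One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Why does a $k$-dimensional slice of a hypercube, with any fixed orientation and a uniformly random translation, have $2^k$ vertices on average? Swan proved this from the volume formula for zonotopes. We derive it instead from the fact that exactly one vertex of each slice comes first in dictionary order.
\end{abstract}

A plane can cut a cube in a triangle, a quadrilateral, a pentagon, or a hexagon. Yet if the plane is swept through the cube at constant speed, in any direction, the average number of vertices is four. Swan \cite{Swan} showed that the same thing happens in all dimensions: on average, a $k$-dimensional slice has as many vertices as a $k$-dimensional cube. This note gives a short, self-contained proof.

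Let $C:=[-1,1]^n$ and $0<k<n$ (the cases $k=0$ and $k=n$ are trivial). We describe a $k$-dimensional flat by two pieces of data.
\begin{itemize}
\item Its orientation is a $k$-dimensional linear subspace $L\subset\mathbb{R}^n$. We write $N$ for the orthogonal complement of $L$, and $P_N$ for the orthogonal projection onto $N$.
\item Its translation is a vector $\tau\in N$.
\end{itemize}
The flat $\tau+L$ meets a set $F$ exactly when $\tau\in P_N(F)$. In particular, the \textit{slice} $S:=C\cap(\tau+L)$ is nonempty exactly when $\tau\in P_N(C)$.

Swan's theorem says that \textit{for every fixed orientation $L$, if $\tau$ is uniformly distributed in $P_N(C)$, then the expected number of vertices of $S$ is $2^k$.} No general position is required of $L$. By conditioning, the conclusion extends to a random $L$ with any distribution, provided that $\tau$ is uniform in $P_N(C)$ given $L$. This covers isotropic random flats meeting $C$ \cite{SchneiderWeil}.

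For comparison, the proof in \cite{Swan} writes the expectation as a ratio of volumes. It then expands the denominator by the volume formula for zonotopes, obtained from Shephard's theorem on dissecting a zonotope into parallelotopes \cite{Shephard,BeckRobins}. We keep Swan's observation that parallel faces of $C$ are equally likely to be hit, but we need neither the formula nor the dissection. In their place we use a classical device for counting the cells of a hyperplane arrangement, which is to represent each cell by its lowest vertex \cite[Section 6.1]{Matousek}.

To begin the proof, call a set $I\subset\{1,\dots,n\}$ of size $k$ a \textit{basis} if the functions $x_i$, $i\in I$, form a coordinate system on $L$, and hence on $\tau+L$. For each basis, the \textit{box}
\begin{equation*}
Q_I:=\{x\in\tau+L : |x_i|\le 1 \text{ for all } i\in I\}
\end{equation*}
is an affine copy of $[-1,1]^k$ containing $S$. It has $2^k$ \textit{corners}, one for each choice of signs $x_i=\varepsilon_i\in\{-1,1\}$, $i\in I$. A point of a polytope in a $k$-dimensional flat is a vertex exactly when $k$ linearly independent defining inequalities are tight there. So the vertices of $S$ are just those corners of boxes that lie in $S$.

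The corner of $Q_I$ with signs $\varepsilon$ lies in $S$ exactly when the flat meets the face $\{x\in C : x_i=\varepsilon_i \text{ for all } i\in I\}$. For a given $I$, these $2^k$ faces are translates of one another, and so are their projections, all of which lie in $P_N(C)$. Thus every corner of $Q_I$ has the same probability $p_I$ of lying in $S$.

We may assume that no point of $S$ has more than $k$ coordinates equal to $\pm1$. Indeed, such points lie in the finitely many faces of $C$ of dimension less than $n-k$, whose projections have measure zero in $N$. Then \textit{each vertex $v$ of $S$ is a corner of $Q_I$ for exactly one basis $I$, and $S$ coincides with $Q_I$ near $v$}, since $|v_i|<1$ for $i\notin I$. We call $I$ the basis of $v$. Summing over all corners gives
\begin{equation}\label{count}
\mathbb{E}[\text{number of vertices of } S]=2^k\sum_I p_I .
\end{equation}

Now put $\mathbb{R}^n$ in dictionary order. Every nonempty polytope has a unique \textit{first point}, found by minimizing $x_1$, then $x_2$, and so on. Each step passes to a face, so the first point is a vertex. Moreover, being first is a local property: if a point $w$ of the polytope precedes $v$, then so do its points $v+t(w-v)$ for all $0<t\le1$. Hence a vertex of $S$ with basis $I$ is first in $S$ if and only if it is first in $Q_I$. In other words,
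\begin{center}
\textit{the first vertex of $S$ has basis $I$\\ if and only if the first corner of $Q_I$ lies in $S$.}
\end{center}
The signs of that corner do not depend on $\tau$, because changing $\tau$ only translates $Q_I$, by a vector whose coordinates in $I$ vanish. So $p_I$ is the probability that the first vertex of $S$ has basis $I$. That vertex has exactly one basis, whence
\begin{equation}\label{one}
\sum_I p_I=1 .
\end{equation}
By \eqref{count}, the expected number of vertices is $2^k$, and the proof is complete.\footnote{Multiplying \eqref{one} by the volume of $P_N(C)$ recovers the volume formula that \cite{Swan} takes as input. Selecting an optimal point in each fiber of a projection is also a standard way to construct subdivisions of polytopes, including tilings of zonotopes \cite{BilleraSturmfels}. What this note contributes is the direct use of that selection on a random slice.}

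As an illustration, cut the $3$-cube by the plane $x_1+x_2+x_3=t$. As $t$ runs through $(-3,-1)$, $(-1,1)$, and $(1,3)$, the first vertex is
\begin{equation*}
(-1,-1,t+2),\qquad (-1,t,1),\qquad (t-2,1,1),
\end{equation*}
respectively. It travels along one edge from each family of four parallel edges, so on average it accounts for a quarter of the vertices. The slices are indeed a triangle, a hexagon, and a triangle, and $(3+6+3)/3=4$.

The same idea counts the $j$-dimensional faces of our random slice, for $0\le j\le k$. Assign each $j$-face of a polytope to its first point. Let $m(I,\varepsilon)$ be the number of $j$-faces of $Q_I$ assigned to the corner $v$ with signs $\varepsilon$; this does not depend on $\tau$. If $v$ lies in $S$, then $S$ and $Q_I$ coincide near $v$, so their $j$-faces through $v$ match in pairs that coincide near $v$. Since being first is local, exactly $m(I,\varepsilon)$ of the $j$-faces of $S$ are assigned to $v$. The expected number of $j$-faces of $S$ is therefore
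\begin{equation*}
\sum_I p_I\sum_\varepsilon m(I,\varepsilon)=\sum_I p_I\,2^{k-j}\binom{k}{j}=2^{k-j}\binom{k}{j},
\end{equation*}
the number of $j$-faces of a $k$-cube.\footnote{The same mean values are known for the typical cell of a stationary hyperplane mosaic in general position in $\mathbb{R}^k$ \cite[Section 10.3]{SchneiderWeil}.}

Finally, these counts hold for any $n$-dimensional parallelotope in place of $C$, as Swan noted for vertices. An invertible affine map carries the parallelotope to $C$ and preserves the face numbers of slices. It acts on the translations of a family of parallel flats by an affine bijection, so a uniform translation stays uniform.

\end{document}
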